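# Nearly tight bounds on the largest Fourier coefficient of an intersection of halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Every polynomial-size CNF formula has inverse-polynomial correlation with some parity function. Klivans and Sherstov (2007) asked how far this property extends to intersections of $k$ halfspaces on $\{-1,1\}^n$, and left open the whole range $\omega(1)\le k\le n^{O(1)}$. We show that it breaks down at $k=2^{(\log n)^{1/2+o(1)}}$. Our main result is a construction, for $k\le n$, of an intersection of $k$ halfspaces whose Fourier coefficients are all at most $k^{-\Omega(\log k/(\log\log k)^3)}$ in absolute value (the previous bound was $k^{-\Omega(1)}$). The same estimate holds for its correlation with GF(2) polynomials of nearly logarithmic degree. The construction is nearly optimal: we prove that every intersection of $k$ halfspaces has a Fourier coefficient of magnitude at least $k^{-O(\log k)}/n$.

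We also show that under the uniform distribution on the sphere, the statistical query dimension of intersections of $k$ halfspaces is not bounded by any polynomial in $n$ and $k$. This rules out even weak learning by statistical queries, although under the Gaussian distribution all convex sets are weakly learnable in polynomial time.

**Keywords** Intersections of halfspaces · Weak learning · Fourier coefficients · Gowers norms · Statistical queries · Moment matching

## 1 Introduction

Many learning algorithms for the uniform distribution begin by finding a parity function that correlates with the target. For $f:\{-1,1\}^n\to\{-1,1\}$, the best such correlation is $\mathbf L_\infty(f)=\max_S|\hat f(S)|$. Given membership queries, the algorithm of Kushilevitz and Mansour (1993) finds a parity achieving half of it in time $\mathrm{poly}(n,1/\mathbf L_\infty(f))$. Blum et al. (1994) proved that $\mathbf L_\infty(f)=\Omega(1/k)$ for DNF and CNF formulas of size $k$, and Jackson (1995) built the Harmonic Sieve on this idea.

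A clause is a special kind of halfspace, so one may hope for a similar bound for intersections of $k$ halfspaces. Klivans and Sherstov (2007, Sect. 5) asked whether
$$\mathbf L_\infty(h_1\wedge\dots\wedge h_k)\ge n^{-O(1)}\tag{1.1}$$
holds for all halfspaces $h_1,\dots,h_k$ when $k=k(n)$ grows slowly enough. The bound holds for constant $k$ (Klivans et al. 2004). It fails for superpolynomial $k$, because $k$ clauses can compute a bent function on $\Theta(\log k)$ variables. For the range in between, Klivans and Sherstov found evidence in both directions. They proved (1.1) for halfspaces with a common orientation. They refuted it, for every $k=\omega(1)$, when the halfspaces are replaced by unate functions.

To our knowledge, the question has remained open throughout this range. The noise sensitivity theorem of Kane (2014) gives $\mathbf L_\infty\ge n^{-O(\log k)}$, which is inverse polynomial only for constant $k$. In Gaussian space the answer is positive for every $k$: De and Servedio (2019) proved that every convex set has Hermite weight $\Omega(1/n^2)$ in degrees at most two. Thus large coefficients exist both for clauses and for the Gaussian analogue of halfspaces with evenly spread weights, which suggests that (1.1) might hold for all polynomial $k$.

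### 1.1 Our results

Our main theorem shows that it does not.

**Theorem 1.1** *There is a constant $c>0$ such that for all sufficiently large $k$ and all $n\ge k$, some intersection $f$ of $k$ halfspaces on $\{-1,1\}^n$ satisfies*
$$\mathbf L_\infty(f)\le k^{-c\log k/(\log\log k)^3}.$$
*The same bound holds for the correlation of $f$ with every polynomial over $\mathrm{GF}(2)$ of degree at most $c\log k/\log\log k$.*

Taking $k=n$ gives a polytope with $n$ facets whose Fourier coefficients, including the constant one, are all $n^{-\tilde\Omega(\log n)}$. On this target the Harmonic Sieve has no weak hypothesis even for its first round. Replacing parities by polynomials of constant degree does not help.

Our second result shows that the exponent in Theorem 1.1 is optimal up to the factor $(\log\log k)^3$.

**Theorem 1.2** *Every intersection $f$ of $k\ge2$ halfspaces on $\{-1,1\}^n$ satisfies $\mathbf L_\infty(f)\ge k^{-O(\log k)}/n$.*

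Here the exponent of $n$ no longer depends on $k$. Together the two theorems answer the question of Klivans and Sherstov.

**Corollary 1.3** *If $\log k=O(\sqrt{\log n})$, then (1.1) holds for all halfspaces $h_1,\dots,h_k$. If $\log k=\omega(\sqrt{\log n}\,(\log\log n)^{3/2})$, then it fails for some $h_1,\dots,h_k$.*

Finally, our construction gives an unconditional lower bound in the statistical query (SQ) model.

**Theorem 1.4** *Under the uniform distribution on the sphere in $\mathbb R^n$, intersections of $k=n^{O(\log\log n)}$ halfspaces have SQ dimension $n^{\Omega(\log n/\log\log n)}$.*

This bound is superpolynomial in both $n$ and $k$, and it applies to weak learning with noiseless labels. Related SQ lower bounds use specially constructed distributions (Klivans and Sherstov 2007; Tiegel 2024), adversarial labels (Hsu et al. 2022), or positive examples from a reweighted Gaussian (Diakonikolas et al. 2026). On the cube one can embed parities on $\log k$ bits, but the sphere has no such parities to embed. Under the Gaussian distribution the statement is false.

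### 1.2 Our techniques

The Gaussian theorem of De and Servedio finds correlation with a linear function or with $|x|^2$. On the cube and on the sphere, $|x|^2$ is constant. We therefore look for a polytope whose entire low-degree part is of this invisible kind.

The main step takes place in polylogarithmic dimension. We construct a polytope $K$ whose indicator has exactly the same low-degree Gaussian moments as $e^{-qP}$, where $P$ is a polynomial of degree four and $q$ is inverse polynomial. We then intersect many rotated copies of $K$. If the rotations form a design of strength four, the copies of $P$ sum to a constant, so the product of the functions $e^{-qP}$ is constant as well. In this way a design of constant strength, which has polynomial size, cancels almost logarithmically many degrees.

To build $K$, we start from a random halfspace that cuts off a point $y$ with probability proportional to a high power of $|y|$. We let its threshold depend concavely on a polyhedral estimate of $|y|$, given by a random polytope in the style of Nazarov (2003). The dependence can be tuned so that the high power turns into the quartic $P$. A fixed-point argument then makes the moment matching exact. Moment matching is a standard source of SQ lower bounds (Diakonikolas et al. 2017), and Brouwer's theorem was used to construct exact designs by Bondarenko and Viazovska (2010).

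Theorem 1.2 combines the dilation argument of De and Servedio with Kane's theorem. To pass from the cube to Gaussian space, we use the critical index method (Servedio 2007; Gopalan et al. 2010).

### 1.3 Organization

Section 2 collects the results that we use. Section 3 constructs the polytope $K$. In Sect. 4 we combine copies of $K$ to prove Theorems 1.1 and 1.4. Section 5, which is independent of Sects. 3 and 4, proves Theorem 1.2.

## 2 Preliminaries

A *halfspace* is a set $\{x:\langle w,x\rangle\le\theta\}$ with arbitrary real weights and threshold. We identify an intersection of halfspaces with the function $f$ that equals $1$ on it and $-1$ elsewhere. Its $\{0,1\}$-valued indicator is $F=(1+f)/2$.

### 2.1 Fourier transform

We write $\hat f(S)=\mathbf E[f(x)\prod_{i\in S}x_i]$, where $x$ is uniform on $\{-1,1\}^n$.

**Theorem 2.1** (Kane 2014, Sect. 3) *If $f$ is an intersection of $k\ge 2$ halfspaces, then $\sum_{|S|>C\epsilon^{-2}\log k}\hat f(S)^2\le\epsilon$, where $C$ is an absolute constant.*

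The *Gowers norm* of $g:\{-1,1\}^n\to\mathbb R$ is given by
$$\|g\|_{U^d}^{2^d}=\mathbf E_{x,z_1,\dots,z_d}\prod_{I\subseteq[d]}g\Big(x\prod_{i\in I}z_i\Big),$$
where vectors are multiplied coordinatewise. The $2^d$ arguments of $g$ are uniform and pairwise independent. We use the standard inequality $|\mathbf E[g\cdot(-1)^p]|\le\|g\|_{U^d}$, valid for every $\mathrm{GF}(2)$ polynomial $p$ of degree less than $d$ (see Viola and Wigderson 2008).

### 2.2 Gaussian space

Let $\gamma$ be the standard Gaussian measure, and let $\varphi$ and $\Phi$ be its density and distribution function in one dimension. Norms and inner products of functions on $\mathbb R^m$ refer to $\gamma$. The noise operator
$$\mathcal N_\sigma g(y)=\mathbf E_{y'\sim\gamma}\,g(\sigma y+\sqrt{1-\sigma^2}\,y')$$
multiplies the Hermite component of degree $j$ by $\sigma^j$.

**Theorem 2.2** (Hypercontractivity; see O'Donnell 2014) *If $1<p\le p'$ and $\sigma^2\le(p-1)/(p'-1)$, then $\|\mathcal N_\sigma g\|_{p'}\le\|g\|_p$. In particular, $\|Q\|_p\le(p-1)^{T/2}\|Q\|_2$ for $p\ge2$ and every polynomial $Q$ of degree at most $T$.*

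**Theorem 2.3** *Let $K\subseteq\mathbb R^m$ be convex.*

(a) (Gaussian isoperimetry, Borell 1975) *The $t$-neighborhood of $K$ has measure at least $\Phi(\Phi^{-1}(\gamma(K))+t)$.*

(b) (Brascamp and Lieb 1976) *If $\gamma(K)>0$, then $\gamma$ conditioned on $K$ has covariance at most $I$.*

(c) (Bentkus 2005) *If $Z$ is a sum of independent centered vectors $Z_i$ and has covariance $I$, then $|\Pr[Z\in K]-\gamma(K)|=O(m^{1/4}\sum_i\mathbf E|Z_i|^3)$.*

### 2.3 Statistical query dimension

The *SQ dimension* of a concept class under a distribution $\mu$ is the largest $N$ such that the class contains $f_1,\dots,f_N$ with $|\mathbf E_\mu[f_if_j]|\le1/N$ for all $i\ne j$. A superpolynomial SQ dimension excludes efficient weak learning by statistical queries (Blum et al. 1994).

### 2.4 Notation

The Euclidean norm is $|\cdot|$, and $\mathbf 1_A$ is the indicator of a set $A$. Implied constants are absolute.

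## 3 A polytope with the moments of $e^{-qP}$

Throughout this section, $a$ is a sufficiently large even integer and
$$m=a^4,\qquad L=\lceil C_1\ln a\rceil,\qquad \ell=aL,\qquad T=\lfloor c_1a/\ln a\rfloor .$$
The constant $C_1$ is fixed in Sect. 3.1 and the constant $c_1>0$ in Sect. 3.3. The constants implied in $a^{O(T)}$ do not depend on $c_1$. Let $\mathcal P$ be the space of polynomials of degree at most $T$ on $\mathbb R^m$, and let $\Pi$ be the orthogonal projection onto $\mathcal P$.

**Theorem 3.1** *There is an even polynomial $P$ of degree four on $\mathbb R^m$, with $P\ge1$ and $\|P\|_4=O(1)$, that has the following property. For every $q\in[e^{-a/15},e^{-a/20}]$, some intersection $K$ of $a^{O(a)}$ halfspaces in $\mathbb R^m$ satisfies $\Pi\mathbf 1_K=\Pi e^{-qP}$.*

For $y\in\mathbb R^m$ we write $r=|y|/\sqrt m$. Call $y$ and $r$ *typical* if $|r^\ell-1|\le1/6$. By concentration of the Gaussian norm, the atypical points have measure at most $2e^{-\Omega(m/\ell^2)}\le e^{-\ell}$.

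### 3.1 A concave threshold

Let $M=\mathcal E^{-1/\ell}$, where $\mathcal E$ is a standard exponential variable. Then $\Pr[rM\le t]=\exp(-(r/t)^\ell)$. For each fixed integer $j$ we have $\mathbf EM^{ja}=\Gamma(1-j/L)=1+o(1)$. Define
$$p(v)=2+3v+3v^2,\qquad H_0(t)=t^{-a}\,p\big(\tfrac a2(t^2-1)\big)-1,$$
$$P(y)=r^a\big(1+\mathbf EH_0(rM)\big)=\mathbf E\big[M^{-a}\,p\big(\tfrac a2(r^2M^2-1)\big)\big].\tag{3.1}$$
The last expression is a quadratic in $r^2$, so $P$ is an even polynomial of degree four. Since $p\ge5/4$, we have $P\ge1$. Bernoulli's inequality gives $\frac a2|t^2-1|\le t^a+t^{-a}$. Hence
$$|H_0(t)|=O(t^{3a}+t^{-3a}),\qquad P(y)=O\big(1+a^2(r^2-1)^2\big),$$
and in particular $\|P\|_4=O(1)$.

We would like to use $H_0^{-1/a}$ as a threshold, but we can only guarantee that it is concave near $t=1$. The next lemma makes it concave everywhere while almost preserving (3.1).

**Lemma 3.2** *There is a concave piecewise linear function $h:[0,\infty)\to\mathbb R$ with $O(e^{2a})$ pieces, slopes in $[-2,0]$, and $h(1)=1+O(1/a)$, such that $H=\max\{h,2/3\}^{-a}$ satisfies*
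$$r^a\big(1+\mathbf EH(rM)\big)=P(y)+O(e^{-a})=O(1)$$
*for all typical $y$.*

*Proof* We regard a function of $t>0$ also as a function of $v=a\ln t$ and of $u=t^{-\ell}=e^{-Lv}$. Put $w(u)=u^{1/2}+u^{-1/2}$. When $t=rM$ with $r$ typical, $u$ has density $ze^{-zu}$, where $z=r^\ell\in[5/6,7/6]$. So any function that is $O(w)$ has expectation $O(1)$. This applies to $H_0$.

*Step 1: concave extension.* As $a\to\infty$, the function $H_0$ of the variable $v$ converges in $C^2[-1,1]$ to
$$e^{-v}p(v)-1=1+v+v^2+O(v^3).$$
The logarithm of this limit is $v+v^2/2+O(v^3)$. Hence there are absolute constants $v_0,\eta_0\in(0,1)$ with the following property. If $G$ is within $\eta_0$ of $H_0$ in $C^2[-v_0,v_0]$, then on this interval $\psi=\ln G$ satisfies
$$|\psi|\le1,\qquad 0\le\psi'\le3/2,\qquad\psi''\ge1/2 .$$
For such $G$ put $h_G=G^{-1/a}=1+O(1/a)$. Then
$$\frac{dh_G}{dt}=-\frac{h_G\,\psi'}t\in[-2,0],\qquad\frac{d^2h_G}{dt^2}=\frac{h_G}{t^2}\big(\psi'^2+\psi'-a\psi''\big)<0 .$$
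Extend $h_G$ to all $t\ge0$ by its tangent lines at the two endpoints, and let $\overline G=\max\{h_G,2/3\}^{-a}$.

The function $\overline G$ agrees with $G$ for $|v|\le v_0$. It is at most $e$ for $t\le1$. It satisfies $d\ln\overline G/d\ln t\le6a$ for $1\le t\le2$, and it is at most $(3/2)^a\le t^a$ for $t\ge2$. Therefore $\overline G=O(w)$.

*Step 2: correction.* Set $C_1=10/v_0$, so that $\epsilon=e^{-Lv_0/2}\le a^{-5}$. Fix a smooth function $\chi(v)\in[0,1]$ that is supported inside $(-v_0,v_0)$ and equals $1$ for $|v|\le v_0/2$, that is, for $\epsilon\le u\le1/\epsilon$.

Let $\Lambda_j(u)=\sqrt2\,e^{-u}\mathrm{La}_j(2u)$, where $\mathrm{La}_j$ is the $j$th Laguerre polynomial. These functions are orthonormal in $L^2((0,\infty),du)$, and they satisfy (see Szegő 1975)
$$|\Lambda_j(u)|\le\sqrt2\min\{1,\,e^{-u}(1+2u)^j\},\qquad 2u\Lambda_j'=(j+1)\Lambda_{j+1}-\Lambda_j-j\Lambda_{j-1}.$$
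Let $j\le a$. The first relation gives $|\Lambda_j(u)|\le e^{-u/2}$ for $u\ge1/\epsilon$. Since $d/dv=-Lu\,d/du$, the second shows that $\Lambda_j$ has $C^2$ norm $O(L^2a^2)$ as a function of $v$.

We choose $b_0,\dots,b_a$ so that
$$\Delta=(\overline{H_0}-H_0)+\chi\sum_{j=0}^ab_j\Lambda_j$$
is orthogonal to $\Lambda_0,\dots,\Lambda_a$ in $L^2(du)$. This is a linear system of order $a+1$. Its matrix $(\int\chi\Lambda_i\Lambda_j\,du)$ differs from the identity by $O(\epsilon)$ in each entry. Its right-hand side has entries $O(\epsilon)$, because $\overline{H_0}-H_0$ is $O(w)$ and vanishes for $\epsilon^2\le u\le\epsilon^{-2}$. So the system has a solution with $\max_j|b_j|=O(\epsilon)$.

The function $G=H_0+\chi\sum_jb_j\Lambda_j$ is then within $O(\epsilon L^2a^3)<\eta_0$ of $H_0$ in $C^2[-v_0,v_0]$, and Step 1 applies to it. Since $G=H_0$ near $\pm v_0$, we have $\overline G-H_0=\Delta$.

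*Step 3: the error.* By construction, $\int\Delta(u)\,u^je^{-u}du=0$ for $j\le a$. Expanding $e^{(1-z)u}$ in a power series and using $|z-1|\le1/6$, we obtain
$$|\mathbf E\Delta(rM)|\le z\int_0^\infty|\Delta|\,e^{-u}\sum_{j>a}\frac{(u/6)^j}{j!}\,du\le z\,3^{-a}\int_0^\infty|\Delta|\,e^{-u/2}du=O(3^{-a}).$$
Finally, obtain $h$ from $h_G$ by linear interpolation with mesh at most $e^{-2a}$ on the curved part. This preserves concavity and the bounds on the slopes. It changes $\overline G$ by a factor $1+O(ae^{-2a})$. The lemma follows from (3.1). □

### 3.2 Matching the moments on average

For a large even integer $b$, let $\mathcal D_b$ be the distribution of the vector
$$\xi=\frac{\zeta^{-1/b}\,G}{10\sqrt{bm}},$$
where $G\sim\gamma$ and $\zeta$ is independent and uniform on $(0,1)$. Put
$$\kappa_b=\tfrac12(b-1)!!\,(10\sqrt b)^{-b}=\Theta\big((10\sqrt e)^{-b}\big).$$

**Lemma 3.3** *Let $\xi\sim\mathcal D_b$ and $t>0$. Then $\Pr[\langle\xi,y\rangle>t]\le\kappa_b(r/t)^b$. If $t\ge r/2$, this probability is at least $(1-e^{-b})\kappa_b(r/t)^b$.*

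*Proof* The probability equals $\mathbf E\min\{1,X\}$, where $X=\big(r\max\{Z,0\}/(10\sqrt b\,t)\big)^b$ and $Z$ is standard normal. We have $\mathbf EX=\kappa_b(r/t)^b$ and $\min\{1,X\}\ge X-X^2$. Since $\mathbf EZ^{2b}\le(2b)^{b/2}\mathbf EZ^b$, for $t\ge r/2$ we get $\mathbf EX^2\le(\sqrt2/5)^b\,\mathbf EX\le e^{-b}\,\mathbf EX$. □

Write $\kappa=\kappa_a$ and $J=\lceil1/\kappa_\ell\rceil$. Draw $\xi\sim\mathcal D_a$ and $\xi_1,\dots,\xi_J\sim\mathcal D_\ell$ independently. Set $\xi_0=0$ and $\nu(y)=\max_{0\le j\le J}\langle\xi_j,y\rangle$. Let $A$ be one of the two sets
$$\{y:\langle\xi,y\rangle>1\},\qquad\{y:\langle\xi,y\rangle>h(\nu(y))\},$$
chosen by a fair coin.

Since $h$ is concave and nonincreasing, $h(t)=\min_i(\theta_i-\beta_it)$ with $\beta_i\ge0$ and $\theta_i\ge h(0)>0$. The second set is therefore the union of the sets $\{y:\langle\xi+\beta_i\xi_j,y\rangle>\theta_i\}$. In either case,
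$$A\text{ is a union of }e^{O(\ell)}\text{ sets of the form }\{y:\langle w,y\rangle>\theta\}\text{ with }\theta>0.\tag{3.2}$$

**Lemma 3.4** *The function $\pi(y)=\Pr[y\in A]$ satisfies $\|\pi-\frac\kappa2P\|_2=O(\kappa e^{-a})$. Moreover, $\mathbf E[\gamma(A)^2]=O(\kappa e^{-a/5})$.*

*Proof* Note that $e^{-\Omega(\ell)}=o(\kappa e^{-a})$. Fix a typical $y$. For $t\ge r/2$, Lemma 3.3 gives
$$\Pr[\nu(y)\le t]=\exp\big(-(r/t)^\ell(1+O(e^{-\ell}))\big)=\Pr[rM\le t]+O(e^{-\ell}).$$
For $t<r/2$ both probabilities are $O(e^{-\ell})$, by monotonicity. The function $\Psi(t)=\Pr_\xi[\langle\xi,y\rangle>h(t)]$ is monotone with values in $[0,1]$. Therefore
$$\mathbf E\Psi(\nu(y))=\mathbf E\Psi(rM)+O(e^{-\ell}).$$
For $t\le1.04$ we have $h(t)\ge0.9$, and hence $\Psi(t)=(1+O(e^{-a}))\,\kappa r^aH(t)$. The event $rM>1.04$ has probability $e^{-\Omega(\ell)}$, and $\Psi$ and $\kappa r^aH$ are both at most $1$. Averaging over the coin and applying Lemma 3.2, we get
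$$\pi(y)=\tfrac\kappa2\,r^a\big(1+\mathbf EH(rM)\big)+O(\kappa e^{-a})=\tfrac\kappa2P(y)+O(\kappa e^{-a}).$$
The atypical points contribute $e^{-\Omega(\ell)}$ to the norm, because $\|P\|_4=O(1)$. This proves the first claim.

For the second claim, let $B=\{y:\langle\xi,y\rangle>0.9\}$. Then $A\subseteq B\cup\{\nu>1.04\}$, and the estimates above give $\mathbf E\,\gamma\{\nu>1.04\}=e^{-\Omega(\ell)}$. If independent Gaussian points $y,y'$ both lie in $B$, then the Gaussian point $(y+y')/\sqrt2$ has inner product greater than $0.9\sqrt2$ with $\xi$. By Lemma 3.3,
$$\mathbf E[\gamma(B)^2]\le\kappa\,(0.9\sqrt2)^{-a}\,\mathbf E_\gamma r^a .$$
It remains to note that $0.9\sqrt2>e^{1/5}$ and $\mathbf E_\gamma r^a=\prod_{j<a/2}(1+2j/m)=O(1)$. □

Next we show that the moments of $A$ vary in every direction.

**Lemma 3.5** *Every $Q\in\mathcal P$ with $\|Q\|_2=1$ satisfies $\mathbf E|\langle Q,\mathbf 1_A\rangle|\ge\kappa\,a^{-O(T)}$.*

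*Proof* We use only the first outcome of the coin. In that case $A=\{y:\langle\omega,y\rangle>\theta\}$, where $\omega=G/|G|$ and $\theta=10\sqrt{am}\,\zeta^{1/a}/|G|$ are independent. With constant probability, $1\le|G|/\sqrt m\le2$. Given such a value of $|G|$, the density of $\theta$ is at least $10^{-a}$ on the interval $I=[\sqrt a,\sqrt a+1]$.

Let $Q_\omega(t)=\mathbf E[Q(y)\mid\langle\omega,y\rangle=t]$. This is a polynomial of degree at most $T$, and
$$\langle Q,\mathbf 1_A\rangle=\int_\theta^\infty Q_\omega(t)\varphi(t)\,dt .\tag{3.3}$$
Suppose $Q_\omega\ne0$. The real parts of its roots cut $I$ into at most $T+1$ intervals. Let $I'$ be the middle third of the longest one. For $\theta\in I'$ and real $t$, factoring $Q_\omega$ gives
$$|Q_\omega(t)|\le|Q_\omega(\theta)|\,\big(1+3(T+1)|t-\theta|\big)^T .$$
Hence $|Q_\omega(\theta)|\ge a^{-O(T)}\|Q_\omega\|_2$. Also, $\varphi\ge e^{-a/2}a^{-T}$ on $I$. So on $I'$ the quantity (3.3) is monotone in $\theta$, with derivative at least $e^{-a/2}a^{-O(T)}\|Q_\omega\|_2$ in absolute value. Integrating its absolute value over $I'$ yields
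$$\mathbf E|\langle Q,\mathbf 1_A\rangle|\ge\kappa\,a^{-O(T)}\,\mathbf E_\omega\|Q_\omega\|_2 .$$

Let $\hat Q(\alpha)$ be the coefficients of $Q$ in the orthonormal Hermite basis. The $j$th Hermite coefficient of $Q_\omega$ is the homogeneous form
$$Q_j(\omega)=\sum_{|\alpha|=j}\hat Q(\alpha)\sqrt{j!/\alpha!}\;\omega^\alpha .$$
Keeping only the top Hermite component of $Q_j(G)$ gives $\mathbf EQ_j(G)^2\ge\sum_{|\alpha|=j}\hat Q(\alpha)^2$. On the other hand,
$$\mathbf EQ_j(G)^2=\mathbf E|G|^{2j}\cdot\mathbf EQ_j(\omega)^2\le(2m)^T\,\mathbf EQ_j(\omega)^2 .$$
Summing over $j$, we get $\mathbf E\|Q_\omega\|_2^2\ge(2m)^{-T}$. Since $\|Q_\omega\|_2\le1$, the same bound holds for $\mathbf E\|Q_\omega\|_2$. □

### 3.3 Matching the moments exactly

We first record a consequence of Theorem 2.2 with $p=a^2$ and Hölder's inequality. If $|g|\le e^{a^2}$, then
$$\|\Pi g\|_2\le a^T\,\|g\|_1^{1-1/a^2}\|g\|_\infty^{1/a^2}\le8a^T\big(\|g\|_1+e^{-a^2}\big).\tag{3.4}$$

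*Proof of Theorem 3.1* Let $z^*=\Pi(1-e^{-qP})$ and $D=\dim\mathcal P\le(m+1)^T$. Take $R=\lceil4q/\kappa\rceil$ independent copies $A_1,\dots,A_R$ of $A$, and put $\mu_i=\Pi\mathbf 1_{A_i}$. Since $e^{-a/5}\le q^3$, Lemma 3.4 and (3.4) give
$$\mathbf E\sum_i\gamma(A_i)^2=O(q^4),\qquad\mathbf E\sum_i\|\mu_i\|_2^2\le a^{O(T)}q^4.\tag{3.5}$$

*Step 1: a good sample.* With $Q$ ranging over the unit vectors of $\mathcal P$, define
$$X_1=\Big\|\tfrac12\sum_i\mu_i-z^*\Big\|_2,\qquad X_2=\sup_Q\Big|\sum_i|\langle Q,\mu_i\rangle|-R\,\mathbf E|\langle Q,\mathbf 1_A\rangle|\Big|,$$
$$X_3=\sum_{i<j}\gamma(A_i\cap A_j),\qquad X_4=D\max_i\gamma(A_i).$$
Each of these has expectation at most $a^{O(T)}q^2$:

- For $X_1$, both $z^*$ and $\mathbf E[\frac12\sum_i\mu_i]=\frac R2\Pi\pi$ are within $O(q^2)$ of $qP$, and (3.5) bounds the variance.
- For $X_2$, symmetrization and contraction (Ledoux and Talagrand 1991, Lemma 6.3 and Theorem 4.12) give $\mathbf EX_2\le4\,\mathbf E\|\sum_i\pm\mu_i\|_2$, with independent random signs. Now apply (3.5).
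- For $X_3$, independence gives $\mathbf EX_3\le R^2\|\pi\|_2^2=O(q^2)$.
- For $X_4$, the bound is immediate from (3.5).

Fix an outcome with $X_1+X_2+X_3+X_4\le a^{O(T)}q^2$. Consider the convex set
$$Z=\Big\{\sum_i\lambda_i\mu_i:\lambda\in[0,1]^R\Big\}.$$
Its support function about the center $\frac12\sum_i\mu_i$ is $\frac12\sum_i|\langle Q,\mu_i\rangle|$. By Lemma 3.5 and the bounds on $X_1$ and $X_2$, the set $Z$ contains the ball about $z^*$ of radius $a^{-O(T)}q-a^{O(T)}q^2$.

Since $q\le e^{-a/20}$, we can choose $c_1$ so small that every factor $a^{O(T)}$ in this proof is at most $q^{-1/4}$. Then the closed ball $\mathcal B\subset\mathcal P$ of radius $q^{3/2}$ about $z^*$ lies in the interior of $Z$.

*Step 2: continuous rounding.* For $z\in Z$, consider the polytope $\{\lambda\in[0,1]^R:\sum_i\lambda_i\mu_i=z\}$. The direction of any of its edges is the intersection of the kernel of $\lambda\mapsto\sum_i\lambda_i\mu_i$ with a coordinate subspace. So only finitely many edge directions occur as $z$ varies. Fix a linear objective that vanishes on none of them.

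For each $z$ this objective has a unique minimizer $\lambda(z)$. The minimizer is a vertex, so at most $D$ of its coordinates lie strictly between $0$ and $1$. The minimum value is a convex function of $z$, and is therefore continuous on $\mathcal B$. By uniqueness and compactness, $\lambda(z)$ is continuous on $\mathcal B$ as well.

Let
$$A_i(z)=\{y:\lambda_i(z)\,y\in A_i\},\qquad A(z)=\bigcup_iA_i(z).$$
By (3.2), the set $A_i(z)$ is contained in $A_i$ and is empty when $\lambda_i(z)=0$. Its indicator depends continuously on $z$ in $L^2(\gamma)$. Pointwise,
$$\Big|\mathbf 1_{A(z)}-\sum_i\lambda_i(z)\mathbf 1_{A_i}\Big|\le\sum_{i<j}\mathbf 1_{A_i\cap A_j}+\sum_{i:\,0<\lambda_i(z)<1}\mathbf 1_{A_i}.$$
The right side has integral at most $X_3+X_4$, and the left side is at most $R\le e^{a^2}$. By (3.4),
$$\|\Pi\mathbf 1_{A(z)}-z\|_2\le a^{O(T)}q^2\le q^{3/2}.$$

*Step 3: a fixed point.* We have shown that the continuous map $z\mapsto z^*+z-\Pi\mathbf 1_{A(z)}$ sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point $z$, and for this point $\Pi\mathbf 1_{A(z)}=z^*$. The complement $K$ of $A(z)$ is an intersection of $R\,e^{O(\ell)}=a^{O(a)}$ halfspaces, and $\Pi\mathbf 1_K=\Pi e^{-qP}$. □

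## 4 Intersections of halfspaces with negligible correlations

In this section $\mathcal X$ is either the cube $\{-1,1\}^n$ or the sphere of radius $\sqrt n$ in $\mathbb R^n$, with the uniform distribution.

### 4.1 Combining copies of the polytope

**Definition 4.1** (Design) *A* design *for $\mathcal X$ consists of orthogonal matrices $O_1,\dots,O_N$ and weights $w_1,\dots,w_N\in[1/2,2]$ such that*
$$\frac1N\sum_jw_jQ(O_jx)=\mathbf E_{x'\in\mathcal X}\,Q(x')$$
*for all $x\in\mathcal X$ and all even polynomials $Q$ of degree at most four. A tuple $(x_1,\dots,x_s)\in\mathcal X^s$ is* separated *if the $sN$ vectors $O_jx_i$ have pairwise inner products at most $n^{2/3}$ in absolute value.*

The next lemma controls the interaction between different copies.

**Lemma 4.2** *Let $t\ge2$ and $\sigma=t\sqrt\rho\in(0,1]$. Let $Y_1,Y_2,\dots$ be at most $t$ jointly Gaussian vectors, each distributed as $\gamma$. Suppose that $\mathbf E[Y_iY_j^{\mathsf T}]=\Sigma_{ij}I$, with $|\Sigma_{ij}|\le\rho$ for $i\ne j$. Then for all bounded functions $\phi_i$,*
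$$\Big|\mathbf E\prod_i\phi_i(Y_i)\Big|\le\prod_i\|\mathcal N_\sigma\phi_i\|_2 .$$

*Proof* Put $\beta=t\rho$. The matrix $I+(\Sigma-I)/\beta$ has unit diagonal and is diagonally dominant, so it is a correlation matrix. We may therefore write $Y_i=\sqrt\beta\,Z_i+\sqrt{1-\beta}\,Z_i'$. Here the $Z_i$ are standard Gaussian vectors with these correlations, and the $Z'_i$ are standard Gaussian vectors independent of everything else. Averaging over the $Z_i'$ and applying Hölder's inequality bounds the left side by $\prod_i\|\mathcal N_{\sqrt\beta}\,\phi_i\|_t$. Now apply Theorem 2.2, noting that $\sqrt{\beta t}=\sigma$. □

**Theorem 4.3** *Let $n$ be sufficiently large, and fix a design for $\mathcal X$ with $n\le N\le n^{25}$. There are $\delta=n^{-\Theta(\log n/\log\log n)}$ and a random pair $(F,\alpha)$, where $F$ is the indicator of an intersection of $n^{O(\log\log n)}$ halfspaces and $\alpha\in[0,1]$, such that:*

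(a) $\Pr[|\alpha-1/2|\le\delta]=\Omega(\delta)$;

(b) $\big|\mathbf E\prod_{i=1}^s(F(x_i)-\alpha)\big|\le\delta^{5s}$ *for every separated tuple with $s\le n^{1/20}$.*

*Proof* Apply Theorem 3.1 with $a=2\lceil9\ln N\rceil$, and put $\delta=n^{-T/100}$. Let $W$ be an $m\times n$ matrix of independent centered Gaussians of variance $1/n$.

The random variable $X=\mathbf E_{x\in\mathcal X}P(Wx)$ is at least $1$ and has expectation $\|P\|_1=O(1)$. By Markov's inequality and the pigeonhole principle, there is a number $X_0$ with $1\le X_0=O(1)$ and $\Pr[|X-X_0|\le\delta]=\Omega(\delta)$. Set
$$q_j=\frac{w_j\ln2}{NX_0}=\Theta(e^{-a/18}),$$
and let $K_j$ be the polytope that Theorem 3.1 provides for $q_j$. These polytopes do not depend on the outcome of $W$. Define
$$F(x)=\prod_j\mathbf 1_{K_j}(WO_jx),\qquad\alpha=2^{-X/X_0}.$$
The number of halfspaces is $Na^{O(a)}=n^{O(\log\log n)}$, and (a) holds by the choice of $X_0$. By the design property,
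$$\alpha=\prod_je^{-q_jP(WO_jx)}\qquad\text{for every }x\in\mathcal X.\tag{4.1}$$

We turn to (b). Put $t=n^{1/15}$, $\rho=n^{-1/3}$ and $\sigma=n^{-1/10}$. Since the tuple is separated, Lemma 4.2 applies to any collection of at most $t$ of the vectors $Y_{ij}=WO_jx_i$.

Let $g_j=1-\mathbf 1_{K_j}$ and $\tilde g_j=1-e^{-q_jP}$. These functions take values in $[0,1]$ and have the same mean, which is $O(1/N)$. Also, $\Pi(g_j-\tilde g_j)=0$. Theorem 2.2 with $p=1+\sigma^2$, together with $N^{\sigma^2}=O(1)$, gives a constant $C$ such that
$$\|\mathcal N_\sigma g_j\|_2,\ \|\mathcal N_\sigma\tilde g_j\|_2\le\frac CN,\qquad\|\mathcal N_\sigma(\tilde g_j-g_j)\|_2\le\sigma^T.\tag{4.2}$$
By (4.1) and telescoping,
$$F(x_i)-\alpha=\sum_j(\tilde g_j-g_j)(Y_{ij})\prod_{l<j}\big(1-g_l(Y_{il})\big)\prod_{l>j}\big(1-\tilde g_l(Y_{il})\big).$$
The product in (b) is therefore a sum of $N^s$ terms of the form
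$$\prod_{i=1}^s(\tilde g_{j_i}-g_{j_i})(Y_{ij_i})\cdot\prod_\iota(1-\phi_\iota).\tag{4.3}$$
Here $\iota$ ranges over the remaining pairs $(i,l)$, and $\phi_\iota$ is either $g_l(Y_{il})$ or $\tilde g_l(Y_{il})$.

Let $b=s\lceil\ln^2n\rceil$, so that $s+b\le t$. The Bonferroni inequalities give
$$\Big|\prod_\iota(1-\phi_\iota)-\sum_{|S|<b}(-1)^{|S|}\prod_{\iota\in S}\phi_\iota\Big|\le\sum_{|S|=b}\prod_{\iota\in S}\phi_\iota .$$
The first product in (4.3) is at most $1$ in absolute value. So by Lemma 4.2 and (4.2), the expectation of (4.3) has absolute value at most
$$\sigma^{Ts}\sum_{j<b}\binom{sN}j\Big(\frac CN\Big)^j+\binom{sN}b\Big(\frac CN\Big)^b\le\sigma^{Ts}e^{Cs}+\Big(\frac{eCs}b\Big)^b\le2\big(e^C\sigma^T\big)^s .$$
The last step uses $T=o(\ln n)$. Since $T\to\infty$, the sum over all $N^s$ terms is at most $n^{-Ts/20}=\delta^{5s}$. □

### 4.2 The cube: a $k^{-\Omega(\log k/(\log\log k)^3)}$ bound

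On the cube, our design consists of the reflections by the words of a dual BCH code.

**Lemma 4.4** *Let $n$ be a large power of two. The cube has a design with $N=n^2$ in which each $O_j$ is a diagonal sign matrix and $|\langle O_jx,O_lx\rangle|\le2\sqrt n$ for all $j\ne l$ and all $x\in\{-1,1\}^n$.*

*Proof* Index the coordinates by $t\in\mathrm{GF}(n)$. For each pair $b,b'\in\mathrm{GF}(n)$, take the diagonal matrix with entries $(-1)^{\mathrm{Tr}(bt+b't^3)}$, with weight $1$. The inner product bound is the Carlitz–Uchiyama estimate $|\sum_t(-1)^{\mathrm{Tr}(bt+b't^3)}|\le2\sqrt n$, valid for $(b,b')\ne(0,0)$ (see MacWilliams and Sloane 1977).

On the cube, an even polynomial of degree at most four is a combination of parities on sets $S$ of size $0$, $2$ or $4$. Such a parity averages to zero over the design unless $\sum_{t\in S}t=\sum_{t\in S}t^3=0$. For $|S|=2$ the first sum is nonzero. For $S=\{t_1,\dots,t_4\}$ with zero sum, the second sum equals $(t_1+t_2)(t_1+t_3)(t_2+t_3)\ne0$. □

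**Theorem 1.1** (Restated from Sect. 1.1) *There is a constant $c>0$ such that for all sufficiently large $k$ and all $n\ge k$, some intersection of $k$ halfspaces on $\{-1,1\}^n$ has correlation at most $k^{-c\log k/(\log\log k)^3}$ with every $\mathrm{GF}(2)$ polynomial of degree at most $c\log k/\log\log k$.*

*Proof* We first work in a dimension $n_0$ that is a large power of two. Apply Theorem 4.3 to the design of Lemma 4.4. Let $d=\lfloor\frac1{20}\log_2n_0\rfloor$ and $s=2^d$.

The $s$ points in the definition of the $U^d$ norm are pairwise independent. By Hoeffding's inequality and Lemma 4.4, they are separated except with probability $2(sN)^2\exp(-n_0^{1/3}/2)$, which is at most $\delta^{5s}$. Hence
$$\mathbf E\,\|F-\alpha\|_{U^d}^s\le2\delta^{5s}.$$
By Markov's inequality, $\|F-\alpha\|_{U^d}>\delta$ with probability at most $2\delta^{4s}=o(\delta)$. In view of Theorem 4.3(a), some outcome has both $\|F-\alpha\|_{U^d}\le\delta$ and $|\alpha-1/2|\le\delta$. For this outcome, $f=2F-1$ satisfies $\|f\|_{U^d}\le4\delta$.

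Given $k$, choose $n_0\le k$ with $\log n_0=\Theta(\log k/\log\log k)$, small enough that $f$ uses at most $k$ halfspaces. Then
$$\log(1/\delta)=\Theta\big(\log^2k/(\log\log k)^3\big),\qquad d=\Theta(\log k/\log\log k).$$
Adding $n-n_0$ irrelevant variables does not change the Gowers norm. The inequality in Sect. 2.1 completes the proof. □

### 4.3 SQ dimension on the sphere

**Lemma 4.5** *For large $n$, the sphere has a design with $N=n^{25}$ for which a pair of independent uniform points is separated except with probability $e^{-\Omega(n^{1/3})}$.*

*Proof* Consider the functions on the orthogonal group that are polynomials of degree at most four in the matrix entries. They form a space of dimension $D\le n^8$. Let $\phi=(\phi_1,\dots,\phi_D)$ be a basis that is orthonormal for Haar measure, with $\phi_1=1$. The space is invariant under left translation, so $|\phi(O)|^2=D$ for every $O$.

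Draw $O_1,\dots,O_N$ independently from Haar measure, and let $S=\frac1N\sum_j\phi(O_j)\phi(O_j)^{\mathsf T}$. In the Frobenius norm, $\mathbf E\|S-I\|^2\le D^2/N$. So $\|S-I\|\le1/(4\sqrt D)$ with probability at least $1-16/n$. In that case the weights $w_j=\langle S^{-1}e_1,\phi(O_j)\rangle$ lie in $[1/2,3/2]$, and
$$\frac1N\sum_jw_j\phi(O_j)=e_1=\mathbf E\phi .$$
Applying this identity to the functions $O\mapsto Q(Ox)$ gives the design property.

When the matrices and the two points are all random, any two of the $2N$ vectors $O_jx_i$ are independent and uniform on the sphere. Separation then fails with probability $e^{-\Omega(n^{1/3})}$. Markov's inequality gives a choice of matrices with both properties. □

**Theorem 1.4** (Restated from Sect. 1.1) *Under the uniform distribution on the sphere in $\mathbb R^n$, intersections of $k=n^{O(\log\log n)}$ halfspaces have SQ dimension $n^{\Omega(\log n/\log\log n)}$.*

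*Proof* Let $(F,\alpha)$ and $(F',\alpha')$ be independent samples from Theorem 4.3, for the design of Lemma 4.5. With inner products taken over the sphere,
$$\mathbf E\langle F-\alpha,F'-\alpha'\rangle^2=\mathbf E_{x_1,x_2}\Big(\mathbf E\big[(F(x_1)-\alpha)(F(x_2)-\alpha)\big]\Big)^2\le\delta^{20}+e^{-\Omega(n^{1/3})}.$$
Condition both samples on the event in Theorem 4.3(a). The expectation is then $O(\delta^{18})$. So the inner product exceeds $\delta$ in absolute value with probability $O(\delta^{16})$.

By a union bound, there are $\lfloor1/(20\delta)\rfloor$ conditioned samples $(F_i,\alpha_i)$ for which all these pairwise inner products are at most $\delta$ in absolute value. The functions $f_i=2(F_i-\alpha_i)+(2\alpha_i-1)$ then satisfy $|\langle f_i,f_j\rangle|\le20\delta$ for $i\ne j$. □

For comparison, convex sets have SQ dimension $O(n^4)$ under the Gaussian distribution. Indeed, functions witnessing the SQ dimension have a Gram matrix of norm at most $2$, so their total Hermite weight in degrees at most two is $O(n^2)$. Each of them contributes $\Omega(1/n^2)$ (De and Servedio 2019, Theorem 7).

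## 5 A large Fourier coefficient: a $k^{-O(\log k)}/n$ bound

The construction above spreads the curvature of a polytope evenly over all of its relevant variables. We now show that this can hide low-degree correlation on only $\mathrm{poly}(k)$ variables. The remaining variables behave like a Gaussian vector of dimension at most $k$, whose norm is visible on the cube.

### 5.1 Convex sets in Gaussian space

For a $\{0,1\}$-valued random variable $F$ and a random vector $z\in\mathbb R^d$, define
$$\mathcal J(F,z)=\mathbf E\big[F\cdot(d-|z|^2)\big]+2\cdot10^4\Big(\big(\mathbf EF-\tfrac12\big)^2+\big|\mathbf E[Fz]\big|^2\Big).$$
The following is a version of the argument of De and Servedio (2019).

**Lemma 5.1** *If $K\subseteq\mathbb R^d$ is convex and $z\sim\gamma$, then $\mathcal J(\mathbf 1_K(z),z)\ge0.003$.*

*Proof* Let $p=\gamma(K)$, $b=\mathbf E[\mathbf 1_Kz]$ and $\Delta=\mathbf E[\mathbf 1_K\cdot(d-|z|^2)]$. We may assume $p>0$. Theorem 2.3(b) and Bessel's inequality give $\Delta\ge-|b|^2/p\ge-1$. So we are done unless $|p-1/2|\le0.01$ and $|b|\le0.01$.

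In that case $K$ contains the ball of radius $0.01$ about the origin. Otherwise $K$ would lie in a halfspace $B=\{z:\langle\omega,z\rangle\le0.01\}$ with $|\omega|=1$. We would then have $\gamma(B\setminus K)\le0.02$ and $|b|\ge\varphi(0.01)-\sqrt{0.02}>0.01$, a contradiction.

By convexity, $(1+t)K$ contains the $0.01t$-neighborhood of $K$. Since $\Delta$ is the derivative of $\gamma((1+t)K)$ at $t=0$, Theorem 2.3(a) gives $\Delta\ge0.01\,\varphi(\Phi^{-1}(p))\ge0.003$. □

### 5.2 Removing the heavy variables

For $J\subseteq[n]$, write an input as $(x,y)$, where $x$ consists of the coordinates in $J$.

**Lemma 5.2** *Let $F$ be the indicator of an intersection of $k$ halfspaces on $\{-1,1\}^n$, and let $0<\epsilon<1/2$. There are a set $J$ of size $(k/\epsilon)^{O(1)}$, a matrix $V$ with $d\le k$ orthonormal rows whose columns have norm at most $\epsilon$, and convex sets $K_x\subseteq\mathbb R^d$ such that*
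$$\Pr[F(x,y)\ne\mathbf 1_{K_x}(Vy)]\le\epsilon .$$

*Proof* Let $\eta=(c\epsilon/k)^2$ for a small constant $c$. Put $\tau=\eta^2$ and $b=\lceil\log_2(1/\eta)\rceil$, and let $s$ be the least integer with $(1-\tau^2)^{s/2}\le\tau\eta$. Let $w_i$ be the weight vector of the $i$th halfspace, and let $\sigma_i$ be the norm of its part outside the current set $J$.

Start with $J=\emptyset$. While some index $i$ with fewer than $sb$ charges has a coordinate $l\notin J$ with $|w_{il}|>\tau\sigma_i$, add $l$ to $J$ and charge $i$. At the end, $|J|\le ksb=(k/\epsilon)^{O(1)}$.

Suppose that $i$ received $sb$ charges. Let $\omega_1,\dots,\omega_b$ be its weights at charges number $1,s+1,\dots,(b-1)s+1$. Each charge multiplies $\sigma_i$ by at most $\sqrt{1-\tau^2}$. So $|\omega_{j+1}|\le\eta|\omega_j|$, and at the end $\sigma_i\le\eta|\omega_b|$. The $2^b$ sums $\sum_j\pm\omega_j$ are therefore at least $|\omega_b|$ apart. It follows that the $x$-part of the linear form is at distance less than $|\omega_b|/2$ from the threshold with probability at most $2^{-b}\le\eta$. By Chebyshev's inequality, the $y$-part reaches $|\omega_b|/2$ in absolute value with probability at most $4\eta^2$. We delete the $y$-part, which changes the halfspace with probability $O(\eta)$.

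For every other $i$ with $\sigma_i>0$, normalize the $y$-part to a unit vector $v_i$. Its entries are at most $\tau$ in absolute value. Let $B$ be the matrix with rows $v_i$, and let the rows of $V$ be the right singular vectors of $B$ with singular value at least $\eta$. Then $V^{\mathsf T}V\preceq\eta^{-2}B^{\mathsf T}B$, so the columns of $V$ have norm at most $\sqrt k\,\tau/\eta\le\epsilon$. Also, $|v_i-V^{\mathsf T}Vv_i|\le\eta$.

Replace $v_i$ by $V^{\mathsf T}Vv_i$. The linear form changes by more than $\sqrt\eta$ with probability at most $\eta$. By Theorem 2.3(c) in dimension one, it lies within $\sqrt\eta$ of the threshold with probability $O(\sqrt\eta+\tau)$.

All the modified halfspaces are halfspaces in $(x,Vy)$. Their intersection differs from $F$ with probability $O(k\sqrt\eta)\le\epsilon$. □

### 5.3 Finding the coefficient

**Theorem 1.2** (Restated from Sect. 1.1) *Every intersection $f$ of $k\ge2$ halfspaces on $\{-1,1\}^n$ satisfies $\mathbf L_\infty(f)\ge k^{-O(\log k)}/n$.*

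*Proof* Apply Lemma 5.2 to $F=(1+f)/2$ with $\epsilon=c/k^4$, for a small constant $c$. By Theorem 2.3(c), the distribution of $z=Vy$ agrees with $\gamma$ on all convex sets to within $\beta=O(k^{5/4}\epsilon)$.

Let $\phi$ be one of the functions $1$, $z_j$, $z_j^2$. Then $\mathbf E\phi^2\le3$ under both distributions. For $t>0$, each set $K_x\cap\{\pm\phi>t\}$ is a disjoint union of at most two convex sets. So the two expectations of $\mathbf 1_{K_x}\phi$ differ by
$$\int_0^\infty O\big(\min\{\beta,t^{-2}\}\big)\,dt=O(\sqrt\beta).$$
By the Cauchy–Schwarz inequality, replacing $\mathbf 1_{K_x}(Vy)$ with $F(x,y)$ adds an error of $O(\sqrt\epsilon)$ on average over $x$. Together these errors change $\mathcal J$ by $O(k\sqrt\beta+k\sqrt\epsilon)=O(\sqrt c)$ on average. For small $c$, Lemma 5.1 therefore gives
$$\mathbf E\big[F\cdot(d-|Vy|^2)\big]+2\cdot10^4\;\mathbf E_x\Big[\big(\mathbf E_yF-\tfrac12\big)^2+\big|V\,\mathbf E_y[Fy]\big|^2\Big]\ge0.002 .$$
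One of the two summands is at least $0.001$.

Suppose it is the first. On the cube,
$$d-|Vy|^2=-\sum_{l\ne l'}(V^{\mathsf T}V)_{ll'}\,y_ly_{l'} .$$
Since $V^{\mathsf T}V$ has Frobenius norm $\sqrt d$, these coefficients have total absolute value at most $n\sqrt k$. Hence $\mathbf L_\infty(f)=\Omega(1/(n\sqrt k))$.

Suppose it is the second. Since $V$ is a contraction, Parseval's identity gives
$$\sum_{S:\,|S\setminus J|\le1}\hat f(S)^2=\Omega(1).$$
By Theorem 2.1, at least half of this sum comes from sets of size $O(\log k)$. There are at most $(n+1)(|J|+1)^{O(\log k)}\le n\,k^{O(\log k)}$ such sets. Hence $\mathbf L_\infty(f)\ge k^{-O(\log k)}/\sqrt n$. □

We close with three limits of these results. Theorems 1.1 and 1.2 differ by a factor $(\log\log k)^3$ in the exponent. Our construction is not explicit and gives no polynomial bound on the weights, so it does not decide whether intersections of polynomially many majorities satisfy (1.1). Finally, Theorem 1.1 concerns parities and low-degree polynomials as weak hypotheses, and it does not exclude membership query algorithms that use other hypotheses.
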